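\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\DeclareMathOperator{\Ker}{Ker}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\UP}{\mathsf{UP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{Explicit quantum LDPC codes with no efficient decoder\\ for $n^\beta$ errors unless $\PP=\UP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Union-Find decoder corrects $n^\beta$ errors, for some $\beta>0$, in quantum LDPC codes of length $n$ with polynomial distance and constant soundness.
In this paper, we prove that no polynomial-time decoder extends this guarantee to all LDPC codes with polynomial distance, unless $\PP=\UP$.
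Assuming $\PP\neq\UP$, we construct for every $\varepsilon>0$ an explicit family of quantum LDPC codes with constant rate, distance $\Omega(\sqrt n)$ and soundness $n^{-\varepsilon}$ for $X$ errors, in which no polynomial-time decoder corrects $n^\beta$ errors for any $\beta>0$.
We also obtain asymptotically good classical LDPC codes with this property, and for these the assumption is necessary.
If $\UP\not\subseteq\BPP$, the construction gives codes in which no decoder with polynomial worst-case running time reaches a failure probability of $\exp(-n^\beta)$ under independent noise.
Finally, we consider decoders that take the code as an input.
Unless $k$-Clique has a randomized fixed-parameter algorithm, we show that $\Theta(\log n)$ errors is the best guarantee possible in polynomial time for LDPC codes with polynomial distance, even when the soundness is only slightly below $1/\log n$.
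\end{abstract}

\section{Introduction}

A quantum Low Density Parity Check (LDPC) code with distance $d$ protects against $(d-1)/2$ errors, provided that a decoder can identify them in a reasonable time.
Most efficient decoders with a proven guarantee are designed for one code construction.
It is natural to hope that sparse checks and a large distance are enough by themselves to make a polynomial number of errors efficiently correctable.

\medskip
Delfosse, Londe and Beverland \cite{DLB} gave evidence for this hope.
Their Union-Find decoder applies to any stabilizer code and runs in polynomial time.
It corrects $An^\beta$ errors, for some $A,\beta>0$, in toric codes, in a large class of hyperbolic codes, and in every family of LDPC codes with polynomial distance and good soundness.
Good soundness means that the syndrome of a reduced error has weight at least a constant $\alpha$ times the weight of the error, up to a polynomial weight.
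Their stated goal is a single efficient decoder that performs well for most quantum LDPC codes.

\medskip
For random errors, much of this goal has now been reached.
Yoshida, Lake and Yamasaki proved that the Union-Find decoder has a threshold for the surface code \cite{YLY}, and Midha, Gopalakrishnan and Abanin designed a decoder for all CSS LDPC codes with linear confinement \cite{MGA}.
Zhao, Yuan and Liu showed that, at low noise rate, minimum-weight decoding of an arbitrary quantum LDPC code takes linear {\em expected} time \cite{ZYL}.
Two questions remain.
Does every LDPC code with a large distance admit a polynomial-time decoder for $n^\beta$ adversarial errors?
Can a decoder with polynomial {\em worst-case} running time always make the failure probability exponentially small in some power of the distance?

\medskip
Decoding is known to be NP-hard for classical and quantum codes \cite{BMT, HL}.
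For classical codes it remains hard, even approximately, when the code is fixed in advance \cite{BN, FM}.
These results do not answer our questions because they do not promise an error of weight below half the minimum distance.
Kudria and Luo recently addressed hardness under that promise, for linear codes given as part of the input \cite{KL}.
The closest result on random errors is Theorem~4 of \cite{ZYL}.
It shows, under a parameterized assumption on Clique, that the running time of a universal deterministic minimum-weight decoder has an inverse-polynomial tail for a suitably chosen local stochastic noise.
That theorem concerns exact minimization, whereas a decoder only needs to find the error up to a stabilizer.

\medskip
In this article, we answer both questions negatively under standard complexity assumptions.
We start from any search problem whose solutions are unique and efficiently checkable, such as integer factoring.
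For every $\varepsilon>0$, we build an explicit family of quantum LDPC codes with parameters $[[n,\Omega(n),\Omega(\sqrt n)]]$ and soundness $n^{-\varepsilon}$ for $X$ errors, such that correcting $An^\beta$ errors, for any $A,\beta>0$, solves the problem (Theorem~\ref{theo:main}).
These codes have the rate and the distance of quantum expander codes, which can be decoded in linear time \cite{LTZ}.
The instance of the problem enters only through the syndrome, so the result also applies to decoders tailored to the code.
We obtain asymptotically good classical LDPC codes with the same property.
It follows that explicit good classical LDPC codes with no efficient decoder for $n^\beta$ errors exist if and only if $\PP\neq\UP$.
If the search problem is hard for randomized algorithms, our codes also have an error floor of computational origin: no polynomial-time decoder reaches a failure probability of $\exp(-n^\beta)$ under independent noise (Corollary~\ref{cor:floor}).

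\medskip
For decoders that take the code as an input, we obtain a sharp bound.
A tree search corrects $O(\log n)$ errors in any LDPC code with polynomial distance.
We prove that this is optimal unless $k$-Clique has a randomized fixed-parameter algorithm, even for codes with soundness $1/(g(n)\log n)$, where $g$ is computable and grows arbitrarily slowly (Theorem~\ref{theo:log}).
With soundness $\alpha$, the analysis of \cite{DLB} gives $n^{\Omega(\alpha)}$ correctable errors.
Together, these results locate the point at which soundness starts to help, up to a factor of roughly $\log\log n$.
We do not determine the best exponent for constant soundness.

\medskip
Our main tool is a compression procedure for sparse linear systems of exponential size.
We begin with one bit for each possible computation of a circuit, and we repeatedly replace the names of the bits by shorter hashes.
The compressed system has many spurious solutions, but we prove that all of them are heavy.
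Representing a value by a table with a single non-zero entry is a classical device \cite{ABSS}.
The reading of a sparse table as a short list of candidate values is central to the recent polynomial-factor hardness results of OpenAI and of Song for closest vector problems (see \cite{Gao}), which rely on power sums.
We use the lossless expanders of Guruswami, Umans and Vadhan \cite{GUV} instead, with a recursion modeled on tensor product tests \cite{BS} and a unique neighbor argument in the spirit of \cite{SS}.

\medskip
Section~\ref{sec:background} fixes the notation and states the results that we import.
Section~\ref{sec:operations} shows how to turn an expanding matrix into an LDPC code.
Systems of tables are introduced in Section~\ref{sec:systems} and compressed in Section~\ref{sec:compression}.
The explicit codes are assembled in Section~\ref{sec:codes}.
Section~\ref{sec:log} proves the logarithmic bound and Section~\ref{sec:floor} treats random errors.

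\section{Background and Notation} \label{sec:background}

Vectors and matrices are over $\F_2$, the Hamming weight of $x$ is $|x|$, logarithms are in base two and $[D]=\{1,\dots,D\}$.

\subsection{Codes and decoders}

A classical code is the kernel of a parity-check matrix $H$, and the syndrome of an error $e$ is $He$.
A CSS code is given by two matrices with $H_XH_Z^T=0$.
The syndrome of an $X$ error $e$ is $H_Ze$, and $e$ is a stabilizer if it lies in the row space of $H_X$.
The {\em degree} of a code is the largest weight of a row or a column of its matrices, and a family is LDPC if its degree is bounded.
A family is {\em explicit} if the matrices of each code can be computed from its index in time polynomial in its length.

\medskip
A decoder receives the code and a syndrome, which is measured perfectly.
It {\em corrects $w$ errors} if it recovers every error of weight at most $w$.
In the quantum case, we only ask it to recover $X$ errors, up to a stabilizer.
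A randomized decoder must succeed with probability at least $2/3$ for each such error.
Running times are worst-case unless stated otherwise.

\medskip
An error is {\em reduced} if it has minimum weight given its syndrome.
A code has {\em soundness} $(\alpha,K)$ if the syndrome of every reduced error $e$ with $|e|\leq K$ has weight at least $\alpha|e|$.
For a CSS code, this refers to $X$ errors.
It is the property used in Section~6 of \cite{DLB}.

\begin{defi}
Let $L,K\geq1$. A matrix $H$ is {\em $(L,K)$-expanding} if $|x|\leq L|Hx|$ for all $x$ with $|x|\leq K$.
\end{defi}

The code defined by such a matrix has distance larger than $K$ and soundness $(1/L,K)$.

\subsection{Complexity assumptions}

An {\em unambiguous search problem} is a relation $\cR(y,x)$, decidable in polynomial time, such that each instance $y$ has at most one witness $x$.
The length of $x$ is a fixed polynomial in the length of $y$.
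The task is to find the witness when it exists.
The class $\UP$ consists of the corresponding decision problems \cite{Val}.
The assumption $\PP\neq\UP$ is equivalent to the existence of injective worst-case one-way functions \cite{GS}.
Factoring is an unambiguous search problem because primality is decidable in polynomial time \cite{AKS}.

\medskip
A {\em randomized fixed-parameter algorithm for $k$-Clique} decides, with bounded error, whether a graph with vertex set $V$ has a clique of size $k$, in time $f(k)|V|^{O(1)}$ for some computable function $f$.
Its non-existence is the randomized form of the conjecture $\mathsf{FPT}\neq\mathsf{W}[1]$.

\subsection{Lossless maps and expanders}

A family of maps $(h_a)_{a\in[D]}$ with a common domain is {\em $(K,\eta)$-lossless} if
$$
\sum_{a\in[D]}|h_a(Z)|\geq(1-\eta)D|Z|
$$
for every set $Z$ with $|Z|\leq K$.
Each map $h_a$ partitions $Z$ into fibers.
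Summing over $a$, there are then at most $\eta D|Z|$ fibers with two or more points, and they contain at most $2\eta D|Z|$ points in total.
If the maps are linear and $K\geq2$, the case $Z=\{0,x\}$ shows that at most $2\eta D$ of them vanish on a given $x\neq0$.

\begin{lemma} \label{lemma:weighted}
Let $(h_a)_{a\in[D]}$ be $(K,\eta)$-lossless.
\begin{enumerate}
\item[(i)] Let $Z$ be a set of at most $K$ points with non-negative weights, listed by decreasing weight.
Call a point {\em shadowed} under $h_a$ if an earlier point has the same image.
On average over $a$, the shadowed points carry at most a fraction $\eta$ of the total weight.
\item[(ii)] The maps $(x_1,\dots,x_u)\mapsto(h_a(x_1),\dots,h_a(x_u))$ form a $(K,u\eta)$-lossless family.
\end{enumerate}
\end{lemma}

\begin{proof}
On average, at most $\eta j$ of the first $j$ points are shadowed.
The weight function is a non-negative combination of indicators of initial segments, which proves (i).

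For (ii), let $Z$ be a set of at most $K$ tuples.
For each position $j$, group the tuples according to their first $j-1$ entries.
Within a group, weight each value of $x_j$ by its number of occurrences, and discard the tuples whose entry $x_j$ is shadowed.
By (i), at most $u\eta|Z|$ tuples are discarded on average.
Two remaining tuples have different images at the first position where they differ.
\end{proof}

\begin{theo}[\cite{GUV}, Theorem 3.3] \label{theo:GUV}
Let $E\in\F_q[Y]$ be irreducible of degree $\ell$ and let $h,j$ be positive integers.
The maps
$$
f\mapsto\big((f^{h^i}\bmod E)(a)\big)_{0\leq i<j},\qquad a\in\F_q,
$$
defined on the polynomials of degree less than $\ell$, form an $(h^j,\eta)$-lossless family with $\eta=(\ell-1)(h-1)j/q$.
\end{theo}

These maps are $\F_2$-linear when $q$ and $h$ are powers of two, as observed by Cheraghchi \cite{Che}.

\begin{coro} \label{cor:GUV}
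Let $t\geq1$ and $1\leq\kappa\leq\ell$ be integers, let $0<\eta<1$ and let $\theta=\lceil\log(\ell^2/\eta)\rceil$.
There is a $(2^\kappa,\eta)$-lossless family of $D=2^{(t+1)\theta}$ linear maps $\F_2^\ell\to\F_2^r$ with
$
r\leq(1+1/t)\kappa+(t+1)\theta.
$
It can be constructed in time polynomial in $\ell$ and $D$.
\end{coro}

\begin{proof}
Take $q=D$, $h=2^{t\theta}$ and $j=\lceil\kappa/(t\theta)\rceil\leq\ell$, and restrict the maps to polynomials with binary coefficients.
The loss is at most $\ell^2h/q\leq\eta$ and the output has $j(t+1)\theta$ bits.
The polynomial $E$ can be found deterministically \cite{Sho}.
\end{proof}

We also need two kinds of bounded-degree expanders.
First, for some constant $\Delta_0$ and every $n$, one can construct in polynomial time a $\Delta_0$-regular multigraph on $n$ vertices in which every set $Z$ has at least $\min(4|Z|,n/2)$ neighbors.
A fixed power of any explicit family of spectral expanders has this property \cite{HLW}.
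Second, we use the following case of the construction of two-sided lossless expanders.

\begin{theo}[\cite{HLMRZ}] \label{theo:B}
There are a constant $\gamma>0$ and a polynomial-time algorithm which, given $n$ in unary, outputs a matrix $B_n$ with $\Theta(n)$ columns and at most $2/3$ as many rows, with the following property.
Its Tanner graph is biregular with bounded degrees, and every set $Z$ of at most $\gamma n$ vertices on the same side has at least $\frac9{10}\delta|Z|$ neighbors, where $\delta$ is the degree on that side.
\end{theo}

Such a set has at least $\frac45\delta|Z|$ neighbors that are adjacent to only one of its vertices.
In particular, $B_n$ is $(2,\gamma n)$-expanding and defines a code with rate at least $1/3$.

\section{From expanding matrices to LDPC codes} \label{sec:operations}

In this section, we show that expansion survives the introduction of auxiliary bits, the reduction of the degree and the passage to a quantum code.

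\medskip
Let $M$ be a matrix acting on a vector $x$.
An {\em extension} of $M$ is obtained by adding auxiliary bits $u$, each with a {\em defining check} which sets it equal to a sum of earlier bits.
The checks of $M$ may then be rewritten using the auxiliary bits.
If $\xi$ is the syndrome of the defining checks, then $u=A_1x+A_2\xi$ and the rewritten checks have syndrome $Mx+A_3\xi$, for some matrices $A_1,A_2,A_3$.
We say that the extension has {\em gain} $(G,G')$, with $G,G'\geq1$, if the columns of $A_1$ and $A_2$ have weight at most $G$ and those of $A_3$ have weight at most $G'$.
An error $e$ extends to the error $(e,A_1e)$, which has weight at most $2G|e|$ and the same syndrome, padded with zeros.

\begin{lemma} \label{lemma:extension}
Let $M$ be $(L,K)$-expanding.
In an extension with gain $(G,G')$, a vector $(x,u)$ with $|x|\leq K$ and syndrome weight $s$ satisfies $|x|+|u|\leq3GG'Ls$.
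\end{lemma}

\begin{proof}
We have $|Mx|\leq G's$, hence $|x|\leq G'Ls$. Moreover, $|u|\leq G|x|+Gs$.
\end{proof}

\begin{lemma} \label{lemma:degree}
A matrix with $N\geq2$ columns, each of weight at most $\Delta$, has an extension with degree at most three, $O(\Delta N)$ columns and gain $(O(\Delta\log N),\Delta)$.
It can be computed in polynomial time.
\end{lemma}

\begin{proof}
Replace each bit by a chain of copies, one for each check that contains it.
Compute each check by a balanced binary tree of partial sums of its copies, and rewrite it as a check of weight one on the root.
Flipping an original bit, or the value of one defining check, changes at most $\Delta$ copies and at most $\Delta$ paths leading to a root.
\end{proof}

We now apply the hypergraph product of Tillich and Z\'emor \cite{TZ}.
The soundness proof below is a peeling argument related to those of \cite{DSW, LTZ}.
It requires lossless expansion from only one of the two factors.

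\begin{prop} \label{prop:quantum}
Let $H$ be an $(L,K)$-expanding matrix with $n$ columns and bounded degree.
One can construct in polynomial time a CSS code with bounded degree, length $\Theta(n^2)$ and $\Omega(n\dim\Ker H)$ logical qubits, which has distance larger than $K'=\min(K,\gamma n)$ and soundness $(1/(5L),K')$.
Correcting $w$ errors for $H$ reduces in polynomial time to one call to a decoder that corrects $w$ errors for this code.
\end{prop}

\begin{proof}
Remove the zero rows of $H$, which leaves $r=O(n)$ rows.
Let $B$ be the $r'\times n'$ matrix formed by a maximal independent set of rows of $B_n$, and let $\delta$ be its row weight.
It has the same kernel as $B_n$ and its sets of rows still expand.
Errors are pairs of matrices $(U,V)\in\F_2^{n\times n'}\times\F_2^{r\times r'}$.
An $X$ error has syndrome $HU+VB$ and the $X$ stabilizers are the pairs $(WB,HW)$.
A $Z$ error has syndrome $UB^T+H^TV$ and the $Z$ stabilizers are the pairs $(H^TW,WB^T)$.
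This code has at least $\dim\Ker H\cdot\dim\Ker B$ logical qubits \cite{TZ}.

Consider an $X$ error with weight at most $K'$ and syndrome weight $s$.
We write $U_i$ and $V_j$ for the columns of $U$ and $V$.
Let $J$ be the set of indices $j$ with $V_j\neq0$, seen as a set of rows of $B$, and define
$$
R_i=HU_i+\sum_{j\in J}B_{ji}V_j,\qquad\Phi=\sum_{i\text{ neighbor of }J}|R_i|.
$$
Initially $\Phi\leq s$.
While $J$ is non-empty, select $j\in J$ such that at least $4\delta/5$ of its neighbors are adjacent to no other element of $J$.
Among these private neighbors, choose $i$ that minimizes $\mu=|R_i|$.
Add the stabilizer given by the matrix $W$ whose only non-zero column is $W_j=U_i$.
This changes none of the vectors $R_{i'}$, and it replaces $V_j$ by $V_j+HU_i=R_i$, which has weight $\mu$.
Now remove $j$ from $J$.
The private neighbors leave the sum $\Phi$ and the other neighbors of $j$ gain at most $\mu$ each.
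Hence $\Phi$ decreases by at least $3\delta\mu/5$.

At the end we have $\delta|V|\leq5s/3$, and therefore $|HU|\leq s+|VB|\leq3s$.
The columns of $U$ remain in the span of the original columns, so each has weight at most $K$.
The expansion of $H$ gives $|U|\leq3Ls$.
The error is thus equivalent to one of weight at most $5Ls$.
This proves the soundness, and the case $s=0$ gives the bound on the $X$ distance.

Consider now a $Z$ error with trivial syndrome and weight at most $\gamma n$.
For $c\in\Ker H$, the vector $U^Tc$ lies in $\Ker B$ and has weight at most $\gamma n$, so it is zero.
Hence $U=H^TW$ for some $W$, and the error is equivalent to a pair $(0,V')$ with $H^TV'=0$.
Choose $B'$ such that $B'B^T=I$.
Then $(0,V')$ is the stabilizer given by the matrix $V'B'$.

Finally, fix $c\in\Ker B$ and an index $i$ with $c_i=1$.
Given a classical error $e$, let $U$ have $U_i=e$ as its only non-zero column.
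The error $(U,0)$ has weight $|e|$ and its syndrome is determined by $He$.
The quantum decoder returns a pair $(U+WB,HW)$, and $(U+WB)c=e$.
\end{proof}

\section{Systems of tables} \label{sec:systems}

In this section, we encode a circuit into an expanding matrix which has exponential size but a short description.

\medskip
A {\em table} on $X=\F_2^\ell$ is a function $T:X\to\F_2$, which we identify with its support.
For $v\in X$ and for a linear map $P$ defined on $X$, let
$$
(\tau_vT)(x)=T(x+v),\qquad(P_*T)(z)=\sum_{x:Px=z}T(x).
$$

\begin{defi}
A {\em system of width $\ell$} consists of unknown tables on $\F_2^\ell$ and of equations, each stating that a sum of terms is the zero table.
A term is either $\tau_v(fT)$ or $Q_*T$, where $T$ is an unknown, $f:X\to\F_2$ is affine and $Q:X\to X$ is linear.
The {\em size} of the system is its total number of unknowns, equations and terms.
Its {\em load} is the largest number of terms containing the same unknown.
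The system is {\em normal} if its load is at most four and it has no term of the form $Q_*T$.
\end{defi}

We regard a system as a parity-check matrix, with $2^\ell$ bits for each unknown and $2^\ell$ checks for each equation.
The columns of a normal system have weight at most four.

\medskip
Let $\Gamma(y,x)$ be a circuit of NAND gates with $m\geq2$ wires, inputs included.
We assume that it is unambiguous: for each $y$, it accepts at most one witness $x$.

\begin{defi}
A matrix {\em hides $\Gamma$ with weight $w$} if, for each $y$ that has a witness, there is an error $e_y$ with $|e_y|\leq w$ such that
\begin{itemize}
\item the syndrome of $e_y$ can be computed from $y$ in polynomial time, and
\item each bit of the witness is the parity of $e_y$ on a known set of coordinates that does not depend on $y$.
\end{itemize}
A system {\em hides $\Gamma$} if, in addition, $e_y$ has at most one point in each table, its syndrome has at most one point in each equation, and each of these sets of coordinates is a whole table.
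\end{defi}

For a system, syndromes are written as lists of points and polynomial time refers to the size, the width and $m$.
A system of size $S$ that hides $\Gamma$ does so with weight $S$.

\begin{lemma} \label{lemma:normal}
An $(L,K)$-expanding system with width $\ell$, size $S$ and load $\Delta$ can be turned in polynomial time into a normal system with width $\ell$ and size $O(\ell^2S)$ which is $(O(\Delta^2\ell^2L),K)$-expanding.
If the first system hides $\Gamma$, so does the second.
\end{lemma}

\begin{proof}
Replace each unknown by a chain of copies, one for each term that contains it.
By Gaussian elimination, any linear map $Q:X\to X$ is a product of $O(\ell^2)$ maps of the form $x\mapsto x+x_jv$, where $v$ is a standard basis vector.
Such a map adds one coordinate to another or sets a coordinate to zero.
It sends a table $T$ to $(1+x_j)T+\tau_v(x_jT)$.
We can therefore compute each term $Q_*T$ through a sequence of $O(\ell^2)$ auxiliary tables.
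The resulting system is normal.
Changing one point of a table changes one point in each table computed from it.
This is thus an extension with gain $(O(\Delta\ell^2),\Delta)$, to which Lemma~\ref{lemma:extension} applies, and the extension of $e_y$ has at most one point in each table.
\end{proof}

\begin{lemma} \label{lemma:circuit}
One can construct in polynomial time a normal system with width $m$ and size $m^{O(1)}$ which hides $\Gamma$ and is $(m^{O(1)},K)$-expanding for every $K$.
\end{lemma}

\begin{proof}
A point $z\in\F_2^m$ assigns a value to each wire.
Let $P$ be the map that sets to zero all the wires except those carrying $y$.
The unknowns are $T,U_1,\dots,U_m$ and the equations are
\begin{align*}
U_j+z_jT&=0&&\text{for each wire }j,\\
z_bU_a+(1+z_c)T&=0&&\text{for each gate with inputs }a,b\text{ and output }c,\\
(1+z_o)T&=0&&\text{for the output wire }o,\\
P_*T&=0.
\end{align*}
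If $z$ is the accepting computation on the instance $y$, we define $e_y$ by $T=\{z\}$ and $U_j=z_jT$.
Its syndrome is the single point $Pz$ in the last equation, which depends only on $y$.
The parity of $U_j$ is $z_j$.
Hence the system hides $\Gamma$.

Consider any assignment with syndrome weight $s$.
Call a point bad if an equation of one of the first three types fails there.
A point which is not bad and which belongs to one of the tables is an accepting computation and belongs to $T$.
These points have distinct images under $P$ because $\Gamma$ is unambiguous.
Their number is therefore at most $|P_*T|$ plus the number of bad points, which is at most $s$.
The assignment thus has weight at most $2(m+1)s$.
We conclude with Lemma~\ref{lemma:normal}.
\end{proof}

\section{Compression of a system} \label{sec:compression}

In this section, we reduce the width of a system to nearly $\log K$ while preserving its expansion up to weight $K$.
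We fix an integer $\kappa\geq2$ and we set $K=2^{\kappa-2}$.

\begin{defi}
Let $X=\F_2^\ell$ and $X'=\F_2^{\ell'}$ with $\ell'\leq\ell$.
A {\em compression scheme} with $D$ seeds consists of two disjoint sets $A$ and $B$ of size $D$, linear maps $P_c:X\to X'$ for $c\in A\cup B$, and linear maps $Q_{ab},Q_{ba}:X'\to X'$ such that
$$
Q_{ab}P_a=Q_{ba}P_b\qquad\text{for all }a\in A,\ b\in B.
$$
We require that the families $(P_a)_{a\in A}$ and $(P_b)_{b\in B}$, the family $(Q_{ab})_{b\in B}$ for each $a$, and the family $(Q_{ba})_{a\in A}$ for each $b$ are all $(2^\kappa,1/8)$-lossless.
\end{defi}

\subsection{Gluing hashed tables}

The {\em sketch} of a table $T$ on $X$ is the collection of tables on $X'$ given by
$$
T^c=(P_c)_*T,\qquad Y^c_j=(P_c)_*(x_jT),\qquad c\in A\cup B,\ j\in[\ell].
$$
We write $Y^c(z)\in X$ for the vector with coordinates $Y^c_j(z)$.
Every sketch satisfies
\begin{align}
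P_cY^c(z)&=T^c(z)\,z&&\text{for all }c\text{ and all }z\in X',\label{eq:local}\\
(Q_{ab})_*(T^a,Y^a)&=(Q_{ba})_*(T^b,Y^b)&&\text{for all }a\in A,\ b\in B.\label{eq:link}
\end{align}
Both relations are read coordinate by coordinate, as equations of a system of width $\ell'$.
The next lemma shows that a sparse approximate solution of these equations is close to a sketch.
In any collection of tables $(T^c,Y^c)$, we call {\em node} a pair $(c,z)$ whose {\em content} $(T^c(z),Y^c(z))$ is non-zero.

\begin{lemma} \label{lemma:gluing}
Consider a collection $(T^c,Y^c)$ with $\nu\leq2^\kappa$ nodes which violates $s$ of the checks \eqref{eq:local} and \eqref{eq:link}.
There is a table $T$ with $|T|\leq\nu$ such that adding the sketch of $T$ leaves at most $16s$ nodes.
\end{lemma}

\begin{proof}
Adding a sketch does not change the syndrome.
It suffices to prove that, if $\nu>16s$, adding the sketch of a single point decreases the number of nodes.

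A node $(a,z)$ is {\em alone for $b$} if no other node $(a,z')$ satisfies $Q_{ab}z'=Q_{ab}z$, and symmetrically for the nodes $(b,z)$.
Join $(a,z)$ and $(b,z')$ by an edge if $Q_{ab}z=Q_{ba}z'$, they are alone for $b$ and for $a$ respectively, they have the same content, and both satisfy \eqref{eq:local}.
There are $D\nu$ pairs made of a node and a seed of the opposite side, and each of them gives at most one edge at that node.
A pair gives no edge only in the following cases.
\begin{itemize}
\item The node is not alone. This concerns at most $D\nu/4$ pairs.
\item The node is alone, and the opposite fiber over the same point has two or more nodes. Each such fiber accounts for at most one pair, so this concerns at most $D\nu/8$ pairs.
\item The node is alone, the opposite fiber has at most one node, and either \eqref{eq:link} fails at this point or one of these nodes violates \eqref{eq:local}. Each violated check accounts for at most $2D$ pairs, so this concerns at most $2Ds<D\nu/8$ pairs.
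\end{itemize}
The average degree is thus larger than $D/2$, and the same is true in some connected component.
This component is a simple bipartite graph, so it has more than $D$ nodes.
They all have the same content $(\epsilon,x)$ and they all satisfy \eqref{eq:local}.

Assume that $\epsilon=0$.
Then $x\neq0$, and $P_cx=0$ for every node $(c,z)$ of the component.
This holds for at most $D/4$ seeds on each side.
The neighbors of a node have distinct seeds, so all degrees are at most $D/4$, which is a contradiction.

Hence $\epsilon=1$, and \eqref{eq:local} shows that every node of the component is of the form $(c,P_cx)$.
The sketch of $\{x\}$ consists of the $2D$ nodes of this form, each with content $(1,x)$.
Adding it removes more than $D$ nodes and creates fewer than $D$.
\end{proof}

\begin{prop} \label{prop:step}
Consider a normal $(L,K)$-expanding system with width $\ell$ and size $S$ that hides $\Gamma$, and a compression scheme from width $\ell$ to width $\ell'$ with $D$ seeds.
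One can construct in polynomial time a normal system with width $\ell'$ and size $(D\ell)^{O(1)}S$ that hides $\Gamma$ and is $((D\ell)^{O(1)}L,K)$-expanding.
\end{prop}

\begin{proof}
Replace each unknown $T$ by unknowns $T^c$ and $Y^c_j$ subject to \eqref{eq:local} and \eqref{eq:link}.
For $f=f_0+\sum_jf_jx_j$, the sketch of $T$ satisfies
$$
(P_a)_*\tau_v(fT)=\tau_{P_av}\Big(f_0T^a+\sum_jf_jY^a_j\Big).
$$
For each old equation and each $a\in A$, add the {\em projected equation} obtained by replacing each term by this right hand side.
Each new unknown occurs in at most four terms of the projected equations.
The new system has size $O(D^2\ell^2S)$ and load $O(D+\ell)$.

If an old equation evaluates to the table $R$ on some assignment, its projections evaluate to $(P_a)_*R$ on the sketch of this assignment.
The syndrome of the sketch of $e_y$ can therefore be computed from the syndrome of $e_y$.
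The sketch of $e_y$ has at most one point in each table, and $T^c$ has the same parity as $T$.
Thus the new system hides $\Gamma$.

Let $x'$ be an assignment of the new unknowns with weight at most $K$ and syndrome weight $s$.
Apply Lemma~\ref{lemma:gluing} to each old unknown.
We obtain an old assignment $x$ with $|x|\leq K$ such that $x'$ is the sketch of $x$ plus a remainder $\rho$ with $|\rho|\leq16(\ell+1)s$.
The sketch of $x$ violates at most $s+4|\rho|$ checks of the projected equations.
The value $R$ of an old equation on $x$ has at most $4K=2^\kappa$ points, so losslessness gives
$$
\sum_{a\in A}|(P_a)_*R|\geq\tfrac34D|R|.
$$
Hence $x$ has syndrome weight $O(\ell s)$, and $|x|=O(\ell Ls)$.
It follows that
$$
|x'|\leq2D(\ell+1)|x|+|\rho|=O(D\ell^2Ls).
$$
Lemma~\ref{lemma:normal} completes the proof.
\end{proof}

\subsection{Two compression schemes}

The first scheme reduces a large width quickly. The second one brings a small width close to $\kappa$.

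\begin{lemma} \label{lemma:tensor}
If $\kappa\geq18$ and $\kappa^8<\ell\leq2^\kappa$, there is a compression scheme with $\ell'\leq\ell^{3/4}$ and $D=\ell^{O(1)}$.
\end{lemma}

\begin{proof}
Embed $X$ in the space of $u\times u$ matrices, where $u=\lceil\sqrt\ell\rceil$.
Corollary~\ref{cor:GUV} with $t=1$ provides a $(2^\kappa,1/(8u))$-lossless family of $\ell^{O(1)}$ matrices $G_c$ of size $r\times u$, with $r\leq9\kappa\leq u$.
Let $A$ and $B$ be two copies of its index set and define
$$
P_ax=G_ax,\qquad P_bx=xG_b^T,\qquad Q_{ab}z=zG_b^T,\qquad Q_{ba}z=G_az.
$$
We identify the spaces of $r\times u$ and of $u\times r$ matrices with $X'$, and we embed the $r\times r$ matrices in $X'$.
Both compositions send $x$ to $G_axG_b^T$.
Each map applies one matrix $G_c$ to at most $u$ vectors, so the four families are $(2^\kappa,1/8)$-lossless by Lemma~\ref{lemma:weighted}(ii).
Finally, $\ell'=ru\leq18\kappa\sqrt\ell\leq\ell^{3/4}$.
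\end{proof}

\begin{lemma} \label{lemma:quotient}
Let $t\geq1$ be an integer and assume that $\kappa\geq Ct^3$ for a sufficiently large absolute constant $C$.
Let $(1+2/t)\kappa<\ell\leq\kappa^8$ and let $\zeta=\ell-(1+1/t)\kappa$.
There is a compression scheme with $\ell'=\ell-\lceil\zeta/4\rceil$ and $D=\kappa^{O(t)}$.
\end{lemma}

\begin{proof}
Let $r=\lceil\zeta/4\rceil$.
Corollary~\ref{cor:GUV} provides a $(2^{\kappa+r},1/8)$-lossless family on $X$ with $\theta=O(\log\kappa)$ and $D=\kappa^{O(t)}$.
Its kernels have dimension at least $\zeta-2r-(t+1)\theta$.
This is at least $r$, because $\zeta/4>\kappa/(4t)\geq(t+1)\theta+3$.
Let $A$ and $B$ be two copies of the index set and choose a subspace $N_c$ of dimension $r$ in each kernel.
We use the quotient maps
$$
P_c:X\to X/N_c,\qquad Q_{cc'}:X/N_c\to X/(N_c+N_{c'}),
$$
where each $X/N_c$ is identified with $X'$ and each $X/(N_a+N_b)$ is embedded in $X'$.

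The maps $P_c$ separate at least as many points as the original maps, so they form $(2^{\kappa+r},1/8)$-lossless families.
Let $Z\subseteq X/N_a$ with $|Z|\leq2^\kappa$, and let $\tilde Z=P_a^{-1}(Z)$, which has $2^r|Z|$ points.
We have $Q_{ab}Z=Q_{ba}P_b\tilde Z$ and the fibers of $Q_{ba}$ have at most $2^r$ points.
Therefore,
$$
\sum_b|Q_{ab}Z|\geq2^{-r}\sum_b|P_b\tilde Z|\geq\tfrac78D|Z|.
$$
The same argument applies with $A$ and $B$ exchanged.
\end{proof}

Both schemes can be computed in time polynomial in $\ell$ and $D$.

\begin{prop} \label{prop:compressed}
There is an absolute constant $C$ with the following property.
Let $t\geq1$ be an integer, let $\kappa=Ct^3\lceil\log m\rceil$ and let $N=2^\kappa$.
One can construct in time $N^{O(1)}$ a normal system with width at most $(1+2/t)\kappa$ and size at most $N^{1/t}$ that hides $\Gamma$ and is $(N^{1/t},N/4)$-expanding.
\end{prop}

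\begin{proof}
Start from Lemma~\ref{lemma:circuit} and apply Proposition~\ref{prop:step} repeatedly.
While the width exceeds $\kappa^8$, use Lemma~\ref{lemma:tensor}.
After $i$ steps the width is at most $m^{(3/4)^i}$, so all these steps together multiply $S$ and $L$ by $m^{O(1)}$.
Then, while the width exceeds $(1+2/t)\kappa$, use Lemma~\ref{lemma:quotient}.
Each step multiplies $\zeta$ by at most $3/4$.
There are thus $O(\log\kappa)$ such steps, and each of them costs a factor $\kappa^{O(t)}$.
At the end, $S$ and $L$ are at most
$$
m^c\,2^{ct\log^2\kappa}
$$
for an absolute constant $c$ that does not depend on $C$.
This is at most $2^{\kappa/t}$ if the integer $C$ is large enough.
\end{proof}

\section{Explicit codes that are hard to decode} \label{sec:codes}

The matrix of Proposition~\ref{prop:compressed} expands up to a weight which is almost linear in its length.
In this section, we reach a linear weight by iterating the distance amplification of Alon, Bruck, Naor, Naor and Roth \cite{ABNNR}, and we derive our main result.

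\begin{prop} \label{prop:good}
With the notation of Proposition~\ref{prop:compressed}, one can construct in time $N^{O(1)}$ a parity-check matrix with length $n\geq N$, bounded degree and rate $\Omega(1)$, which is $(n^{c/t},\Omega(n))$-expanding and hides $\Gamma$ with weight $n^{c/t}$.
The constant $c$ and all the implied constants are absolute.
\end{prop}

\begin{proof}
Note that constants and powers of $\log N$ are bounded by $N^{O(1/t)}$, because $\kappa\geq Ct^3$.
The system of Proposition~\ref{prop:compressed} has at most $N^{1+3/t}$ columns, each of weight at most four.
Apply Lemma~\ref{lemma:degree} and, if necessary, add bits that are set to zero by checks of weight one.
We obtain a matrix of degree three whose length $n_0$ satisfies $N\leq n_0=O(N^{1+3/t})$.
It is $(N^{O(1/t)},N/4)$-expanding and it hides $\Gamma$ with weight $N^{O(1/t)}$.

Call these $n_0$ bits layer $0$.
Given layer $j$, with $n_j$ bits, place its bits on the vertices of the $\Delta_0$-regular expander of Section~\ref{sec:background}.
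For each vertex, define $2^{\Delta_0}$ auxiliary bits, equal to the sums of all the subsets of its $\Delta_0$ neighbors.
They form layer $j+1$.
If a vertex has a non-zero neighbor, half of its sums are non-zero.
A relative weight $\omega$ in layer $j$ therefore produces a relative weight at least $\min(2\omega,1/4)$ in layer $j+1$.
We stop at layer $J=\lceil\log(n_0/N)\rceil$.
This extension has bounded degree and length at most $2n_J$.
Its gain is $(G,1)$ with $G=2^{O(J+1)}=N^{O(1/t)}$.

Consider a vector with weight at most $n_J/8$ and syndrome weight $s$.
If $Gs\geq n_J/8$, its weight is at most $Gs$.
Otherwise, recompute all the layers from layer $0$.
This changes at most $Gs$ bits, so the recomputed layer $J$ has weight less than $n_J/4$.
Hence layer $0$ has weight less than $N/4$, and Lemma~\ref{lemma:extension} bounds the weight of the vector by $N^{O(1/t)}s$.
The extension is thus $(N^{O(1/t)},n_J/8)$-expanding, and it hides $\Gamma$ with weight $N^{O(1/t)}$.
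To obtain a constant rate, take its direct sum with the matrix $B_{n_J}$ of Theorem~\ref{theo:B}.
\end{proof}

\begin{theo} \label{theo:main}
Let $\cR$ be an unambiguous search problem and let $\varepsilon>0$. There exist
\begin{itemize}
\item an explicit family of classical LDPC codes with parameters $[n,\Omega(n),\Omega(n)]$ and soundness $(n^{-\varepsilon},\Omega(n))$, and
\item an explicit family of quantum LDPC codes with parameters $[[n,\Omega(n),\Omega(\sqrt n)]]$ and soundness $(n^{-\varepsilon},\Omega(\sqrt n))$ for $X$ errors,
\end{itemize}
with the following property.
For all $A,\beta>0$, the problem $\cR$ can be solved in deterministic polynomial time with one call to any decoder that corrects $An^\beta$ errors in either family.
\end{theo}

\begin{proof}
Let $\Gamma_j$ be the circuit that checks $\cR$ on the instances of length $j$.
It has $m=j^{O(1)}$ wires, with $m\geq j$, and it can be computed in time polynomial in $j$.
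The classical family consists of the codes of Proposition~\ref{prop:good} for all $j$ and all $t\geq t_0$.
The quantum family is derived from it by Proposition~\ref{prop:quantum}.
Both have the stated parameters if $t_0$ is large enough in terms of $\varepsilon$.

Given $A$ and $\beta$, fix $t\geq t_0$ such that $c/t<\beta$.
On an instance $y$ of length $j$, construct the code with index $(j,t)$, whose length is polynomial in $j$.
Run the algorithm that computes the syndrome of $e_y$ and call the decoder.
If $y$ has a witness and $j$ is large enough, then $|e_y|\leq An^\beta$.
The call then recovers $e_y$, through Proposition~\ref{prop:quantum} in the quantum case.
Read a candidate witness from the output and check it with $\cR$.
The finitely many shorter instances are solved by exhaustive search.
\end{proof}

For example, a polynomial-time decoder for $n^{0.001}$ errors in the codes built from factoring would factor integers in polynomial time.
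The code used in the reduction depends only on the length of the instance.
Unlimited preprocessing therefore does not help: decoding circuits of polynomial size would yield circuits of polynomial size for $\cR$.

\begin{coro} \label{cor:UP}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\PP\neq\UP$.
\item[(ii)] There is an explicit family of asymptotically good classical LDPC codes in which no deterministic polynomial-time decoder corrects $An^\beta$ errors, for any $A,\beta>0$.
\end{enumerate}
If they hold, there is also, for every $\varepsilon>0$, an explicit family of quantum LDPC codes with the parameters and the soundness of Theorem~\ref{theo:main} that has no such decoder.
\end{coro}

\begin{proof}
If (i) holds, apply Theorem~\ref{theo:main} to a problem in $\UP\setminus\PP$.
Conversely, consider an explicit classical family with distance larger than $2An$ for a rational $A>0$.
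Finding an error of weight at most $An$, given the index of the code and the syndrome, is an unambiguous search problem.
Deciding whether this error exists and contains a given bit is a problem in $\UP$.
If $\PP=\UP$, we obtain a polynomial-time decoder for $An$ errors.
\end{proof}

\section{A logarithmic bound for universal decoders} \label{sec:log}

In this section, we consider decoders that must work for every code with given parameters.
Two guarantees are available for codes with bounded degree $\delta$ and polynomial distance.
First, one can select an unsatisfied check, try to flip each of its bits, and recurse, as in decision-tree decoders \cite{OHB}.
This corrects $w<d/2$ errors in time $\delta^wn^{O(1)}$, which is polynomial for $w=O(\log n)$.
Second, if the code has soundness $(\alpha,n^{\Omega(1)})$ with $\alpha\leq1$, the proof of Proposition~6.1 of \cite{DLB} bounds the covering radius by $O(1+\alpha^{-1}\log w)$.
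The argument of their Proposition~4.2 then shows that the Union-Find decoder corrects $\Omega(n^{c\alpha})$ errors for some constant $c>0$.
This exceeds every power of $\log n$ once $\alpha\log n/\log\log n$ tends to infinity.
We prove that the first guarantee is optimal when the soundness is slightly below $1/\log n$.

\begin{theo} \label{theo:log}
There are constants $\delta,c>0$ with the following property.
Let $g$ be a positive, computable, non-decreasing and unbounded function.
Assume that a randomized polynomial-time decoder corrects $g(n)\log n$ errors in every CSS code with degree at most $\delta$, rate at least $c$, distance at least $n^c$ and soundness
$$
\Big(\frac1{g(n)\log n},\,n^c\Big)
$$
for $X$ errors.
Then $k$-Clique has a randomized fixed-parameter algorithm.
The same is true for classical codes.
\end{theo}

The compression of Section~\ref{sec:compression} loses too much for this purpose.
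We replace it by two chains of non-linear hashes, running in opposite directions.

\subsection{A matrix built from a graph}

Let $k\geq2$ and consider a graph whose vertex set $V$ is divided into independent sets $V_1,\dots,V_k$.
Assume that it has exactly one $k$-clique.
Let $\eta=1/(25k^4)$, $D=6/\eta$ and $K\geq\max(|V|,2^D)$.
We regard $V$ as a subset of $\Sigma=[K^2]$.

\medskip
Independent random functions $h_1,\dots,h_D:\Sigma^2\to\Sigma$ form a $(K,\eta)$-lossless family with probability at least $1/2$.
Indeed, reveal their values one by one on a set of $j\leq K$ pairs.
Each value repeats an earlier value of the same function with probability at most $1/K$.
The probability of more than $\eta Dj=6j$ repetitions is at most $2^{Dj}K^{-6j}$.
There are at most $K^{4j}$ sets, and $\sum_{j\geq1}(2^D/K^2)^j\leq1/2$.
We fix a lossless family.

\medskip
For $a\in[D]^k$, let $a_{-i}$ be the tuple $a$ without its $i$-th entry.
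A {\em cell} of layer $i$ is a tuple $(i,a_{-i},\lambda,u,\rho)$ with $u\in V_i$ and $\lambda,\rho\in\Sigma$, where $\lambda=1$ if $i=1$ and $\rho=1$ if $i=k$.
The {\em content} of a cell is a binary vector $\pi$ indexed by the vertices and the edges of the graph.
The coordinates that involve a vertex of $V_i\setminus\{u\}$ are fixed to zero, and the others are the bits of our matrix $M$.
There are two kinds of checks.
\begin{itemize}
\item Inside each cell, for all $j\neq j'$ and $v\in V_j$, we check that $\pi_v$ is the sum of the $\pi_{vv'}$ over the edges $vv'$ with $v'\in V_{j'}$.
\item For $a\in[D]^k$ and $i<k$, send the cell $(i,a_{-i},\lambda,u,\rho)$ to the point $(h_{a_i}(\lambda,u),\rho)$ and the cell $(i+1,a_{-(i+1)},\lambda,u,\rho)$ to the point $(\lambda,h_{a_{i+1}}(\rho,u))$.
At each point of $\Sigma^2$, we check that the contents arriving from the two layers have the same sum.
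\end{itemize}
The columns of $M$ have weight at most $2D+k$.

\medskip
The clique $u_1,\dots,u_k$ defines a vector $e\in\Ker M$.
For each $a$, set $\lambda_1=\rho_k=1$ and
\begin{equation} \label{eq:chains}
\lambda_{i+1}=h_{a_i}(\lambda_i,u_i),\qquad\rho_i=h_{a_{i+1}}(\rho_{i+1},u_{i+1}).
\end{equation}
Neither $\lambda_i$ nor $\rho_i$ depends on $a_i$.
In $e$, the content of each cell $(i,a_{-i},\lambda_i,u_i,\rho_i)$ is the indicator of the $w_0=k(k+1)/2$ vertices and edges of the clique, and all the other contents are zero.
The weight $|e|=kD^{k-1}w_0$ depends only on $k$.

\begin{lemma} \label{lemma:clique}
Assume that $K\geq2|e|$.
Every vector $x$ with $|x|\leq K/2$ satisfies
$$
\min(|x|,|x+e|)\leq|Mx|/\eta.
$$
\end{lemma}

\begin{proof}
Let $x$ be any vector whose weight $W$ and syndrome weight $s$ satisfy $0<W\leq K$ and $s\leq\eta W$.
We will prove that, for more than half of the tuples $a$, the vector $x$ agrees with $e$ on the $k$ cells given by \eqref{eq:chains}.
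This cannot hold for both $x$ and $x+e$, which have the same syndrome, so the lemma follows.

We consider only the cells with non-zero content, and we weight each by the Hamming weight of its content.
Fix $a$.
At each point between two layers, the {\em leader} on each side is the unshadowed cell sent to that point, in the sense of Lemma~\ref{lemma:weighted}(i).
If both leaders exist, we link them.
The {\em defect} of the point is the Hamming distance between the contents of the two leaders, where a missing leader has content zero.
The links partition the cells of the form $(i,a_{-i},\cdot,\cdot,\cdot)$ into paths.
The {\em cost} of a path is the sum of three quantities: the defects of the points at which one of its cells is a leader, the weight of each of its cells for each side on which that cell is shadowed, and the number of violated checks inside its cells.

The maps from cells to points are $(K,\eta)$-lossless, as we see by fixing the coordinate that is not hashed.
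Summing over all $a$ and both sides, the shadowed cells thus have weight at most $2\eta DW$.
The defect of a point is at most the number of checks violated there plus the weight of the shadowed cells sent there.
Each cell occurs for $D$ tuples $a$.
The total cost of all paths, over all $a$, is therefore at most
$$
(s+2\eta DW)+2\eta DW+Ds\leq6\eta DW.
$$

If a path does not meet all the layers, one of its end cells is shadowed or faces a missing leader.
In this case, the weight of each of its cells is at most the cost of the path.
Suppose now that a path meets all the layers, with vertices $u_1,\dots,u_k$.
A coordinate that involves any other vertex is fixed to zero in one of its cells.
If it is non-zero in another cell of the path, it contributes to a defect.
Each cell then has weight at most $w_0$ plus the cost.
In both cases, a path with positive cost has total weight at most $2k^3$ times its cost.

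A path with zero cost meets all the layers.
Its content is constant, non-zero and supported on the vertices $u_i$ and the edges between them.
The checks inside the cells force this content to be the indicator of a $k$-clique, and the links force \eqref{eq:chains}.
It is thus the path of $e$ for this tuple $a$.
Let $\cG$ be the set of tuples $a$ that have a path with zero cost.
Since all the paths together have weight $DW$, we obtain
$$
kw_0|\cG|\geq(1-12k^3\eta)DW>0.
$$
Let $\cG_{-i}=\{a_{-i}:a\in\cG\}$.
The Loomis--Whitney inequality \cite{LW} gives $\prod_i|\cG_{-i}|\geq|\cG|^{k-1}$, and hence
$$
W\geq w_0\sum_i|\cG_{-i}|\geq kw_0|\cG|^{1-1/k}.
$$
Combining these inequalities, we find $|\cG|\geq(1-12k^3\eta)^kD^k\geq\frac{13}{25}D^k$.
\end{proof}

\subsection{Finding a clique with a decoder}

\begin{proof}[Proof of Theorem~\ref{theo:log}]
Taking $k$ copies of the vertex set, we can assume that the input graph is $k$-partite.
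We isolate a clique by the method of \cite{VV}.
For $i=1,\dots,k$, choose $j$ uniformly between $1$ and $\lceil\log|V|\rceil+2$, and keep each vertex of $V_i$ with probability $2^{-j}$.
Suppose that $r\geq1$ vertices of $V_i$ lie in a $k$-clique before this step.
With probability $\Omega(1/\log|V|)$ we have $2r\leq2^j<4r$, and then exactly one of these vertices survives with probability at least $1/8$.
If the graph has a $k$-clique, exactly one remains with probability $\Omega(1/\log|V|)^k$.
Since $(\log|V|)^k\leq k^k|V|$, it suffices to repeat the whole procedure $k^{O(k)}|V|$ times.

Consider a trial in which the clique is unique and the functions $h_a$ are lossless.
Add to $M$ a check of weight one on a single bit.
We try all the bits, so we can assume that this one is in the support of $e$.
The syndrome of $e$ then consists of the new check alone.
By Lemma~\ref{lemma:clique}, a vector $x$ with $0<|x|\leq K/2$ has a non-zero syndrome and satisfies $|x|\leq|e|+|Mx|/\eta$.
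The new matrix is thus $(|e|+1/\eta,K/2)$-expanding.

If $K$ is large enough in terms of $k$, this matrix has at most $K^8$ columns, and its extension given by Lemma~\ref{lemma:degree} has at most $K^9$.
Take the direct sum of this extension with $B_{K^9}$.
We obtain a code with bounded degree, constant rate and length $\Theta(K^9)$.
For some computable function $f$, its matrix is $(f(k)\log K,K/2)$-expanding and the extension of $e$ has weight at most $f(k)\log K$.
Proposition~\ref{prop:quantum} turns it into a CSS code of length $\Theta(K^{18})$.

Let $K$ be the maximum of $|V|$ and of a sufficiently large computable function of $k$, chosen so that $g(K)\geq5f(k)$.
Both codes then satisfy the conditions of the theorem for a small absolute constant $c$, and the error has weight at most $g(n)\log n$.
The decoder recovers $e$ with probability at least $2/3$, and we read the clique from any non-zero cell.
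In every trial, we stop the decoder at its time bound and we accept only after verifying a clique.
The total running time is a computable function of $k$ times a fixed polynomial in $|V|$.
\end{proof}

\section{Error floors under independent noise} \label{sec:floor}

The errors constructed above have so small a weight that adding them to random noise changes its distribution by a moderate factor.
In this section, we use this fact to bound the failure probability of any efficient decoder.
We fix a rational number $p\in(0,1/2]$, and each bit or qubit is flipped independently with probability $p$.

\begin{lemma} \label{lemma:noise}
If a polynomial-time decoder, possibly randomized, fails with probability at most $p^w/4$ under this noise, there is a randomized polynomial-time decoder that corrects $w$ errors.
\end{lemma}

\begin{proof}
Given the syndrome of an error $e$ with $|e|\leq w$, sample an error $\xi$ from the noise distribution.
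Decode the syndrome of $e+\xi$ and add $\xi$ to the result.
For every $x$, we have $\Pr[e+\xi=x]\leq p^{-w}\Pr[\xi=x]$.
This procedure thus fails with probability at most $1/4$.
Sampling $\xi$ with fair coins adds an exponentially small error.
\end{proof}

\begin{coro} \label{cor:floor}
\leavevmode
\begin{enumerate}
\item[(i)] Assume that $\cR$ has no randomized polynomial-time algorithm. Such a problem exists if $\UP\not\subseteq\BPP$.
For each family of Theorem~\ref{theo:main} and each $\beta>0$, every polynomial-time decoder has failure probability larger than $\exp(-n^\beta)$ for infinitely many codes of the family.
\item[(ii)] Assume that $k$-Clique has no randomized fixed-parameter algorithm, and let $g$ be as in Theorem~\ref{theo:log}.
No polynomial-time decoder has failure probability at most $n^{-g(n)}$ for all sufficiently long codes satisfying the conditions of that theorem.
\end{enumerate}
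\end{coro}

\begin{proof}
Otherwise, Lemma~\ref{lemma:noise} gives a randomized decoder for all sufficiently long codes, which corrects $n^{\beta/2}$ errors in case (i) and $\sqrt{g(n)}\log n$ errors in case (ii).
We conclude with the reduction of Theorem~\ref{theo:main}, or with that of Theorem~\ref{theo:log} applied to $\sqrt g$.
Both need the decoder only for sufficiently long codes.
\end{proof}

For small $p$, the decoder of \cite{ZYL} fails on all these codes with probability $\exp(-\Omega(d))$, and its expected running time is linear.
Part (i) shows that this failure probability cannot be reached with a polynomial bound on the worst-case running time.
If that decoder is stopped after $n^{b+1}$ steps, its failure probability is $O(n^{-b})$ for any constant $b$, by Markov's inequality.
Part (ii) is therefore tight for small $p$.

\section{Conclusion}

We proved that, unless $\PP=\UP$, sparse checks and a large distance do not make $n^\beta$ errors efficiently correctable, even for an explicit code known in advance.
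The general guarantee of the Union-Find decoder thus depends on its soundness hypothesis, and no other polynomial-time decoder can relax this hypothesis from a constant to $n^{-\varepsilon}$.
Under a parameterized assumption, the best guarantees of a polynomial-time decoder for all LDPC codes with polynomial distance are a logarithmic number of errors and an inverse-polynomial failure probability.

\medskip
Our lower bounds do not cover constant soundness.
The trees of Lemma~\ref{lemma:degree} lose a factor $\log n$, and we do not know how to avoid this loss.
It would be interesting to decide whether the $n^{\Omega(\alpha)}$ errors corrected by the Union-Find decoder are optimal over the whole range between $\alpha=1/\log n$ and constant $\alpha$.

\medskip
For our quantum codes, we established a distance $\Omega(\sqrt n)$ and soundness for $X$ errors only.
We leave open the construction of quantum LDPC codes with linear distance that are equally hard to decode.

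\begin{thebibliography}{99}
\footnotesize

\bibitem{AKS} M. Agrawal, N. Kayal and N. Saxena. PRIMES is in P. {\em Ann. of Math.} 160, 2004.

\bibitem{ABNNR} N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. {\em IEEE Trans. Inf. Theory} 38, 1992.

\bibitem{ABSS} S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. {\em J. Comput. Syst. Sci.} 54, 1997.

\bibitem{BS} E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. {\em Random Structures Algorithms} 28, 2006.

\bibitem{BMT} E. Berlekamp, R. McEliece and H. van Tilborg. On the inherent intractability of certain coding problems. {\em IEEE Trans. Inf. Theory} 24, 1978.

\bibitem{BN} J. Bruck and M. Naor. The hardness of decoding linear codes with preprocessing. {\em IEEE Trans. Inf. Theory} 36, 1990.

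\bibitem{Che} M. Cheraghchi. {\em Applications of derandomization theory in coding}. PhD thesis, EPFL, 2010.

\bibitem{DLB} N. Delfosse, V. Londe and M. Beverland. Toward a Union-Find decoder for quantum LDPC codes. arXiv:2103.08049, 2021.

\bibitem{DSW} I. Dinur, M. Sudan and A. Wigderson. Robust local testability of tensor products of LDPC codes. {\em RANDOM}, 2006.

\bibitem{FM} U. Feige and D. Micciancio. The inapproximability of lattice and coding problems with preprocessing. {\em J. Comput. Syst. Sci.} 69, 2004.

\bibitem{Gao} S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

\bibitem{GS} J. Grollmann and A. Selman. Complexity measures for public-key cryptosystems. {\em SIAM J. Comput.} 17, 1988.

\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. {\em J. ACM} 56, 2009.

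\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. {\em Bull. Amer. Math. Soc.} 43, 2006.

\bibitem{HLMRZ} J.-T. Hsieh, A. Lubotzky, S. Mohanty, A. Reiner and R. Y. Zhang. Explicit lossless vertex expanders. {\em FOCS}, 2025.

\bibitem{HL} M.-H. Hsieh and F. Le Gall. NP-hardness of decoding quantum error-correction codes. {\em Phys. Rev. A} 83, 2011.

\bibitem{KL} S. Kudria and J. Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.

\bibitem{LTZ} A. Leverrier, J.-P. Tillich and G. Z\'emor. Quantum expander codes. {\em FOCS}, 2015.

\bibitem{LW} L. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. {\em Bull. Amer. Math. Soc.} 55, 1949.

\bibitem{MGA} S. Midha, S. Gopalakrishnan and D. A. Abanin. Universal local decoders for confined quantum LDPC codes. arXiv:2612.17305, 2026.

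\bibitem{OHB} K. R. Ott, B. Het\'enyi and M. E. Beverland. Decision-tree decoders for general quantum LDPC codes. arXiv:2502.16408, 2025.

\bibitem{Sho} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. {\em Math. Comp.} 54, 1990.

\bibitem{SS} M. Sipser and D. Spielman. Expander codes. {\em IEEE Trans. Inf. Theory} 42, 1996.

\bibitem{TZ} J.-P. Tillich and G. Z\'emor. Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength. {\em IEEE Trans. Inf. Theory} 60, 2014.

\bibitem{Val} L. Valiant. Relative complexity of checking and evaluating. {\em Inform. Process. Lett.} 5, 1976.

\bibitem{VV} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. {\em Theoret. Comput. Sci.} 47, 1986.

\bibitem{YLY} S. Yoshida, E. Lake and H. Yamasaki. Proof of a finite threshold for the union-find decoder. arXiv:2602.20238, 2026.

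\bibitem{ZYL} Y. Zhao, Y. Yuan and D. E. Liu. Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time. arXiv:2612.37329, 2026.

\end{thebibliography}

\end{document}
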